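# Only almost logarithmic penalties admit polynomial path-following in linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which penalty functions $\theta$ give polynomial path-following methods for linear programming. If polynomially many segments always suffice to follow the penalty path within a neighbourhood of fixed width, then $\theta$ is a barrier and $|u|\theta'(u)$ is constant up to polylogarithmic factors. The converse holds when $\theta''$ is nondecreasing. For barriers with two-sided bounds on the third derivative and at least logarithmic blow-up, the same condition is necessary and sufficient for the classical long-step method to be polynomial. In that method the parameter is halved, and Newton's method with exact line search is free to leave every neighbourhood of the path. For the inverse barrier it needs at least $2^{L^{1/15}}$ steps on some programs of binary size $L$.

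**Keywords.** Linear programming, penalty schemes, inverse barrier, Newton's method, complexity.

## 1 Introduction

We deal with the linear program

$$(P)\qquad \min_{x\in\mathbb R^d}\{\langle c,x\rangle \mid \langle a_i,x\rangle\le b_i,\ i=1,\dots,m\},$$

which is supposed to have a strictly feasible point and a nonempty bounded optimal set $S(P)$. A penalty method replaces $(P)$ with the minimization of

$$f_r(x):=\langle c,x\rangle+r\sum_{i=1}^m\theta\big((\langle a_i,x\rangle-b_i)/r\big)$$

for decreasing values of $r>0$. The standing assumptions on $\theta$ are:

- $\theta:\,]-\infty,\kappa[\,\to\mathbb R$ is of class $C^1$, where $0\le\kappa\le+\infty$,
- $\theta'$ is an increasing bijection onto $]0,+\infty[$.

This class contains the exponential penalty $e^u$, the log-barrier $-\ln(-u)$, and the inverse barrier $-1/u$ of Carroll [6] and Fiacco and McCormick [11]. The function $f_r$ has a unique minimizer $x(r)$; see [5] for the asymptotic theory of this path. Each point $x$ of its domain carries the multiplier estimates

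$$\lambda_i(x,r):=\theta'\big((\langle a_i,x\rangle-b_i)/r\big),\qquad i=1,\dots,m.$$

Alvarez, Carrasco and Champion [4] study these estimates for general $\theta$, within a proximal algorithm whose subproblems are solved by Newton iterations. They observe small Newton counts in their experiments and leave the speed of the method for later work. This raises the question of which members of the class can have a polynomial bound on the number of steps, already for linear programs.

The log-barrier has such a bound, with short or long steps [12, 15, 16]. For inverse barriers, den Hertog, Roos and Terlaky [8] obtained upper bounds that are not polynomial in the input length. For the exponential penalty there are local superlinear results [7], explicit estimates of the path [18], and global bounds for regularized Newton methods that grow like a power of $1/r$ [10]. These upper bounds do not tell whether the logarithm is really better or only easier to analyse.

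We answer the question in terms of the functions

$$w(\xi):=\xi\,\theta'(-\xi)\quad(\xi>0),\qquad W(R):=\frac{\max\{w(\xi)\mid 2^{-R}\le\xi\le2^R\}}{\min\{w(\xi)\mid 2^{-R}\le\xi\le2^R\}}.$$

We call $\theta$ *almost logarithmic* if $\kappa=0$ and $W$ is bounded by a polynomial. Equivalently, $\kappa=0$ and, for some $C$,

$$C^{-1}(2+|\ln\xi|)^{-C}\le w(\xi)\le C(2+|\ln\xi|)^{C}\qquad\forall\xi>0. \tag{1}$$

We prove that this property is necessary for polynomial path-following in a neighbourhood of fixed width, whatever the search directions and the rule for updating $r$. It is sufficient when $\theta''$ is nondecreasing. Our main construction concerns the long-step Newton method with exact line search, which is not confined to any neighbourhood. For barriers satisfying the conditions (H$_2$) and (H$_3$) below, we show that this method has exactly the same threshold.

In §2 we define the two measures of complexity and list the hypotheses. Some estimates on barriers are gathered in §3. The main results are stated and proved in §4, and §5 applies them to the usual penalties.

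## 2 A framework for the complexity of penalty methods

An *instance* is a program $(P)$ as above with rational data, together with a rational number $r_0>0$. Its *size* is its total binary length. We count iterations, performed in exact arithmetic.

Fix $\gamma>1$. Let $\mathcal N_r$ be the set of points $x$ in the domain of $f_r$ for which some $\lambda\in\mathbb R^m$ satisfies

$$c+\sum_{i=1}^m\lambda_ia_i=0,\qquad \gamma^{-1}\le\frac{\lambda_i}{\lambda_i(x,r)}\le\gamma\quad(i=1,\dots,m). \tag{2}$$

It contains $x(r)$. For the log-barrier this is the usual wide neighbourhood, in which the products of multipliers and slacks lie in $[r/\gamma,\gamma r]$.

Let $K(L)$ be the least number with the following property: every instance of size at most $L$ admits a polygonal line of at most $K(L)$ segments which starts in $\mathcal N_{r_0}$, stays in $\bigcup_{0<r\le r_0}\mathcal N_r$, and ends within distance $2^{-L}$ of $S(P)$. Counting segments in a neighbourhood is the approach of [1, 2, 3]. It gives a lower bound for every method whose steps remain there, including methods with feedback rules for $r$.

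The *long-step method* sets $r=r_0/2$, starts at $x^0=x(r_0)$ and iterates

$$x^{n+1}=x^n+t_n\Delta^n,\qquad \Delta^n=-\nabla^2f_r(x^n)^{-1}\nabla f_r(x^n), \tag{3}$$

where $t_n$ minimizes $t\mapsto f_r(x^n+t\Delta^n)$. Let $T(L)$ be the supremum, over instances of size at most $L$, of the first index $n$ such that

$$f_r(x^n)-\min f_r\le\tfrac12\big(f_r(x^0)-\min f_r\big).$$

The following hypotheses are used only where they are mentioned:

$$\theta\in C^2\text{ and }\theta''\text{ is nondecreasing}; \tag{H$_1$}$$

$$\kappa=0,\ \ \theta\in C^3,\ \ \theta''>0,\ \text{ and }\ 1+\nu\le\frac{|u|\theta'''(u)}{\theta''(u)}\le1+\frac1\nu\ \text{ for some }\nu\in\,]0,\tfrac12]; \tag{H$_2$}$$

$$\liminf_{\xi\to0^+}w(\xi)>0. \tag{H$_3$}$$

Clearly (H$_2$) implies (H$_1$). All three hold for the log-barrier, for the barriers $(-u)^{-p}$ with $p>0$, and for their positive combinations.

## 3 Preliminaries on barriers

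### 3.1 Almost logarithmic barriers

In this subsection $\theta$ is almost logarithmic and satisfies (H$_1$), and the instance has size at most $L$. We write *poly* for quantities bounded by a polynomial in $L$ that does not depend on the instance. A positive number is *moderate* if its logarithm is at most poly in absolute value. The *scaled slacks* of $x$ are $\xi_i=(b_i-\langle a_i,x\rangle)/r$.

**Lemma 3.1.** *The function $\xi^2\theta''(-\xi)$ satisfies bounds of the form (1).*

*Proof.* The upper bound follows from $\frac\xi2\theta''(-\xi)\le\theta'(-\xi/2)$. Put $Q=(2+|\ln\xi|)^{C'}$. For a large constant $C'$, (1) gives $\theta'(-Q\xi)\le\frac12\theta'(-\xi)$. Hence

$$Q\xi\,\theta''(-\xi)\ge\theta'(-\xi)-\theta'(-Q\xi)\ge\tfrac12\theta'(-\xi).\qquad\square$$

**Lemma 3.2.** *If $r$ is moderate, then so are the scaled slacks of $x(r)$, and $0\le\langle c,x(r)\rangle-\min(P)\le r\cdot\mathrm{poly}$.*

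*Proof.* The assumptions on $(P)$ provide a strictly feasible $\bar x$ and a vector $\bar\lambda>0$ with $c+\sum\bar\lambda_ia_i=0$. Both can be taken of polynomial size [17, Chapter 10]. Let $\bar\xi_i$ be the scaled slacks of $\bar x$. Since $\lambda(x(r),r)$ is also dual feasible, the scaled slacks of $x(r)$ satisfy

$$\sum_i\big(\bar\lambda_i-\theta'(-\xi_i)\big)(\xi_i-\bar\xi_i)=0 .$$

By (1), the $i$-th term is negative only for $\xi_i$ between two moderate numbers, so it is at least $-2^{\mathrm{poly}}$. Each term is therefore at most $2^{\mathrm{poly}}$, and by (1) again $\xi_i$ is moderate. The duality gap at $x(r)$ equals $r\sum w(\xi_i)$, which gives the last claim. □

Set $g=f_r/r$ and

$$\|v\|_x^2=\sum_i\frac{\langle a_i,v\rangle^2}{(b_i-\langle a_i,x\rangle)^2}.$$

If the scaled slacks of $x$ are moderate, Lemma 3.1 yields $1\le\Pi\le\mathrm{poly}$ such that

$$\Pi^{-1}\|v\|_x^2\le\langle\nabla^2g(x')v,v\rangle\le\Pi\|v\|_x^2\qquad\text{whenever }\|x'-x\|_x\le\tfrac12. \tag{4}$$

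The next lemma adapts the usual argument for self-concordant functions [15].

**Lemma 3.3.** *Under (4), a step (3) from $x$ decreases $g$ by at least $\min\{1,g(x)-\min g\}/(32\Pi^5)$.*

*Proof.* Let $\delta^2=\langle\nabla^2g(x)\Delta,\Delta\rangle$, so that $\|\Delta\|_x\le\sqrt\Pi\,\delta$. By (4), the step length $t=\min\{\Pi^{-2},(2\sqrt\Pi\,\delta)^{-1}\}$ decreases $g$ by at least $t\delta^2/2$. This is enough if $\delta\ge\frac14\Pi^{-3/2}$.

Otherwise $t=\Pi^{-2}$, and we use

$$g(x+v)\ge g(x)-\sqrt\Pi\,\delta\|v\|_x+\frac{\|v\|_x^2}{2\Pi}\qquad(\|v\|_x\le\tfrac12).$$

The right side exceeds $g(x)$ when $\|v\|_x=\frac12$. The minimizer thus lies in this ball, and $g(x)-\min g\le\Pi^2\delta^2/2$. □

### 3.2 Walls

Assume (H$_2$) and fix a normalizing constant $\mu>0$. A *wall* is a function $V(s)=\theta(-\alpha s)/\mu$ of a slack $s>0$, where $\alpha>0$. It is the term of $f_1/\mu$ produced by a constraint that has been multiplied by $\alpha$. Its *force* is $\varphi=-V'$ and its *stiffness* is $H=V''$.

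**Lemma 3.4.** *Every wall satisfies, for $0<s\le s'$,*

$$1+\nu\le-\frac{sH'(s)}{H(s)}\le1+\frac1\nu,\qquad \nu\le\frac{sH(s)}{\varphi(s)}\le\frac1\nu,\qquad \Big(\frac s{s'}\Big)^{1/\nu}\le\frac{\varphi(s')}{\varphi(s)}\le\Big(\frac s{s'}\Big)^{\nu}. \tag{5}$$

*Let $w_-$ and $w_+$ be the extreme values of $w$ on $[2^{-R},2^R]$, and fix $s$. As $\alpha s$ ranges over this interval, $\mu s\varphi(s)$ takes every value in $[w_-,w_+]$, and $\mu s^2H(s)$ takes every value in $[w_-/\nu,\nu w_+]$.*

*Proof.* The first estimate is (H$_2$). Inserting it in $\varphi(s)=\int_s^\infty H$ gives the second, and integrating the second gives the third. The remaining claims follow by continuity from $\mu s\varphi(s)=w(\alpha s)$ and the second estimate. □

## 4 Characterization of the polynomial penalties

### 4.1 The main results

**Theorem 4.1.** *Let $\gamma>1$ be arbitrary.*

*(a) If $K$ is bounded by a polynomial, then $\theta$ is almost logarithmic.*

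*(b) If $\theta$ is almost logarithmic and satisfies* (H$_1$)*, then $K$ is bounded by a polynomial. Such a bound is achieved by a short-step Newton method started at $x(r_0)$.*

*(c) If $\kappa>0$, or if $W$ grows at least exponentially, then $K(L)\ge2^{\eta\sqrt L}$ for some $\eta>0$ and all large $L$.*

**Theorem 4.2.** *Let* (H$_2$) *and* (H$_3$) *hold. Then $T$ is bounded by a polynomial if and only if $\theta$ is almost logarithmic. In that case, (3) reduces the gap $f_r-\min f_r$ by any factor $\varepsilon\in\,]0,\frac12]$ within $\mathrm{poly}\cdot\ln(1/\varepsilon)$ steps. If $W$ grows at least exponentially, then $T(L)\ge2^{L^{1/15}}$ for all large $L$.*

The known lower bounds for self-concordant barriers are of a different nature. Those of [1, 3] use coefficients with exponentially many digits, and those of [9] use exponentially many redundant constraints. Both are compatible with a bound polynomial in $L$.

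The work closest to ours is [9], where constraints are repeated in order to give them very unequal weights. We obtain unequal weights from the variation of $w$, by rescaling single constraints. The program used for Theorem 4.1 is a folding construction in the tradition of [13, 14]. Theorem 4.2 needs a different idea, because a long-step method may cut across the bends of the path.

We prove the upper bounds first, then the lower bound for $K$, and finally the lower bound for $T$.

### 4.2 The almost logarithmic case

*Proof of Theorem 4.1(b).* Only moderate values of $r$ occur below. Differentiating $\nabla f_r(x(r))=0$ shows that $\dot x=dx(r)/d\ln r$ satisfies

$$\langle\nabla^2g(x(r))\dot x,\dot x\rangle\le\sum_i\xi_i^2\theta''(-\xi_i).$$

Thus $\|\dot x\|_{x(r)}\le\mathrm{poly}$, by Lemmas 3.1 and 3.2.

Let $1/\varepsilon$ be a sufficiently large polynomial in $L$. Suppose that the gap of $f_r/r$ at $x$ is at most $\varepsilon^2$, and put $r'=(1-\varepsilon)r$. By (4) and the bound on $\dot x$, the gap of $f_{r'}/r'$ at $x$ is at most $\varepsilon^2\,\mathrm{poly}$. The convex set $\{f_{r'}\le f_{r'}(x)\}$ therefore lies within $\varepsilon\,\mathrm{poly}$ of $x(r')$ in the norm $\|\cdot\|_{x(r')}$.

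Since $\xi\theta''(-\xi)/\theta'(-\xi)\le\mathrm{poly}$ for moderate $\xi$, all points of this set satisfy (2) at $r'$ with $\lambda=\lambda(x(r'),r')$. Newton steps with exact line search stay in the set. By Lemma 3.3, polynomially many of them bring the gap back to $\varepsilon^2$.

We repeat this until $r=2^{-q(L)}$, for a polynomial $q$. The current point is then feasible, with objective error at most $r\cdot\mathrm{poly}$. The distance from a feasible point to $S(P)$ is at most $2^{\mathrm{poly}}$ times its objective error [17, Chapter 10]. A suitable $q$ therefore gives distance at most $2^{-L}$. □

*Proof of the upper bound in Theorem 4.2.* Let $r=r_0/2$. By (1), $|\theta(-\xi)|$ is bounded by a power of $2+|\ln\xi|$. Lemma 3.2 then gives $g(x^0)-\min g\le\mathrm{poly}$.

Consider the set $\{g\le g(x^0)\}$. Up to a constant, $g=\sum[\bar\lambda_i\xi_i+\theta(-\xi_i)]$, so $\xi_i\le2^{\mathrm{poly}}$ on this set. Its points are feasible, hence $\langle c,x\rangle\ge\langle c,x^0\rangle-r\cdot\mathrm{poly}$. It follows that $\theta(-\xi_i)\le\mathrm{poly}$ for each $i$, and (H$_3$) gives $\xi_i\ge2^{-\mathrm{poly}}$.

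Lemma 3.3 thus applies at every iterate with the same $\Pi$, and each step multiplies the gap by at most $1-1/\mathrm{poly}$. □

### 4.3 The lower bound for path-following

*Proof of Theorem 4.1(a) and (c).* Take $r_0=1$ and $n\ge1$. Let $c_n,\lambda_*,\lambda^*$ be powers of two and let $\omega\in\{-2,2\}$, all to be chosen. Put $c_j=16^{n-j}c_n$, and minimize $\sum_{j=0}^nc_jx_j$ subject to

$$\frac{c_0}{\lambda^*}(\omega-x_0)\le0,\qquad \frac{c_j}{\lambda_*}(\pm4x_{j-1}-2-x_j)\le0\quad(j=1,\dots,n).$$

Given a dual feasible vector, multiply each component by the factor in front of its constraint. Call the results $\mu_0$ and $\mu_j^\pm$, and let $\mu_j=\mu_j^++\mu_j^-$. Dual feasibility reads

$$\mu_n=c_n,\qquad\mu_j=c_j+4(\mu_{j+1}^+-\mu_{j+1}^-)\quad(0\le j<n).$$

Backward induction gives $c_j/2\le\mu_j\le2c_j$. The program is strictly feasible, its constraint matrix is injective, and $\mu_0=c_0$, $\mu_j^\pm=c_j/2$ is a positive dual feasible vector. Hence $S(P)$ is nonempty and bounded. By complementarity, $x_0=\omega$ on $S(P)$.

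Let $\psi=(\theta')^{-1}$ and $e_j=4|x_{j-1}|-2-x_j$. If $x\in\mathcal N_r$ with $r\le1$, then (2) gives

$$\frac{\lambda_*}{4\gamma}\le\theta'\Big(\frac{c_je_j}{\lambda_*r}\Big)\le2\gamma\lambda_*,\qquad \frac{\lambda^*}{2\gamma}\le\theta'\Big(\frac{c_0(\omega-x_0)}{\lambda^*r}\Big)\le2\gamma\lambda^*. \tag{6}$$

In particular $|e_j|\le1$ for all $j$, provided that

$$c_n\ge\lambda_*\max\{|\psi(\lambda_*/4\gamma)|,\,|\psi(2\gamma\lambda_*)|\}. \tag{7}$$

Then $x_j\ge1$ when $|x_{j-1}|=1$, and $x_j\le-1$ when $x_{j-1}=0$. Along a polygonal line in $\bigcup_{r\le1}\mathcal N_r$, each crossing of $[-1,1]$ by $x_{j-1}$ thus forces a downward and then an upward crossing by $x_j$. If $x_0$ crosses once, $x_n$ makes $2^n$ alternating crossings, and the line has at least $2^n$ segments. It remains to force a crossing by $x_0$.

Suppose that $\kappa>0$. Take $\omega=2$, $\lambda_*=1$ and a constant $c_n$ satisfying (7). Fix $u_0\in\,]0,\kappa[$ and let $\lambda^*$ be the least power of two above $\max\{2\gamma\theta'(u_0),3c_0/u_0\}$. By (6), $x_0\le-1$ on $\mathcal N_1$, whereas $x_0\ge1$ at the end of the line. The size is $O(n^2)$, which proves (c) in this case.

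Suppose that $\kappa=0$ and $W(R)\ge\Gamma^2$, where $\Gamma=200\gamma^216^n$. By continuity there are $\xi_*,\xi^*\in[2^{-R},2^R]$, one of them equal to $1$, with $w(\xi^*)=\Gamma w(\xi_*)$. Take $\omega=-2$ and

$$\frac{\lambda_*}{\theta'(-\xi_*)}\in[4\gamma,8\gamma],\qquad \frac{c_n}{w(\xi_*)}\in[8\gamma,16\gamma],\qquad \frac{\theta'(-\xi^*)}{\lambda^*}\in[2\gamma,4\gamma].$$

Then (7) holds. On $\mathcal N_1$, (6) gives $x_0+2\ge\lambda^*\xi^*/c_0>3$, whereas $x_0\le-1$ at the end of the line. The size is $O(n(n+R))$.

If $W$ grows exponentially we can take $R=O(n)$, which completes (c). If $W$ is not polynomially bounded, then for every $k$ there are arbitrarily large $R$ for which $n=\lceil k\log_2R\rceil$ is admissible. For these, $K(R^2)\ge R^k$, which proves (a). □

### 4.4 The lower bound for the long-step method

**Proposition 4.3.** *Under* (H$_2$) *there is a constant $C_0$ with the following property. If $R$ is a large odd integer, $k$ is an integer with $1\le k\le R^{1/3}$, and $W(R)\ge R^{C_0k^2}$, then $T(R^5)\ge R^k/3$.*

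This implies the rest of Theorem 4.2. If the nondecreasing function $W$ is not polynomially bounded, then every fixed $k$ is admissible for arbitrarily large odd $R$. If $W$ grows exponentially, take the largest odd $R$ with $R^5\le L$, and $k=\lfloor R^{1/3}\rfloor$.

In the construction, Newton's method runs through $R^k$ vertices of a cube, changing one coordinate per step. Each coordinate is pulled towards a side of the cube determined by slower coordinates. When this side changes, the stiffness of the nearby wall keeps the coordinate almost still for a while. We tune these delays so that exactly one coordinate is free at each step.

**Step 0: parameters.** The letter $C$ denotes constants depending only on $\theta$. Let $A$ be a large constant, on which $C$ does not depend, and let $R$ be large in terms of $\theta$ and $A$. Set

$$N=R^k,\quad \tau=N^{-2},\quad \beta=2/\tau-1,\quad M=N^A,\quad \sigma=M^{-k-1},\quad \ell=\sigma^{1+2/\nu},$$

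$$E_i=M^i,\qquad \rho_i=\frac{E_i}{\beta-1},\qquad E_i'=(\beta+1)\rho_i\qquad(1\le i\le k).$$

We write $O^*(y)$ for a quantity of absolute value at most $N^Cy$. Note that $\ln(1/\ell)=O(Ak^2\ln R)=o(R)$. We choose $C_0$ so that $w_+/w_-=W(R)\ge\ell^{-6}$, and we normalize the walls by $\mu=w_-/\ell$.

**Step 1: a sequence of vertices.** The variables are $x_{i,j}$, with $1\le i\le k$, $0<j<3R$ and $R\nmid j$. We call $i$ the *level*. The dimension is $d=3k(R-1)$.

Define affine functions $y_{i,j}$, $j\in\mathbb Z$, as follows. We put $y_{i,j}=x_{i,j}$ for the above indices, $y_{i,j+3R}=-y_{i,j}$, and

$$y_{k,0}=1,\quad y_{k,R}=y_{k,2R}=-1,\qquad y_{i-1,eR}=\sum_{l=0}^{R-1}(-1)^ly_{i,3l+e}\quad(e=0,1,2).$$

Then $y_{i,eR}$ involves only variables of level greater than $i$, with coefficients in $\{0,\pm1\}$.

Let $\chi(t)=(-1)^{\lfloor t/3\rfloor}$, and define vertices $v^n$ of $[-1,1]^d$ by $v^n_{i,j}=\chi(n/R^i-j/R)$. Each level thus runs like a twisted ring counter. We claim that

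$$y_{i,j}(v^n)=\chi(n/R^i-j/R)\qquad\text{for all }i,j\text{ and }0\le n<N. \tag{8}$$

This is clear for $i=k$. To pass from $i$ to $i-1$ we need the identity

$$\sum_{l=0}^{R-1}(-1)^l\chi\big(n/R^i-(3l+e)/R\big)=\chi(n/R^{i-1}-e).$$

As $R$ is odd, both sides change sign when $n$ increases by $3R^i$, so we may assume $0\le n<3R^i$. The left side is then $-1+2\sum(-1)^l$, summed over the $l\ge0$ with $3l+e\le n/R^{i-1}$. This equals the right side, and (8) follows.

For $0\le n<N-1$, the coordinate $(i,j)$ differs between $v^n$ and $v^{n+1}$ exactly when $n+1\equiv jR^{i-1}$ modulo $3R^i$. There is exactly one such coordinate, since $R^{i-1}$ must be the largest power of $R$ dividing $n+1$.

For a variable $z=x_{i,j}$ with $eR<j<(e+1)R$, put

$$p_z=y_{i,(e-1)R},\qquad q_z=y_{i,(e+1)R},\qquad \delta_z=\big(j-(e-1)R\big)R^{i-1}\in\,]R^i,2R^i[ .$$

Let $n_z\in[0,3R^i[$ be the residue of $n-(e-1)R^i$ modulo $3R^i$. By (8), at the vertex $v^n$,

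$$z=p_z\iff n_z\ge\delta_z,\qquad\qquad q_z=p_z\iff n_z\ge2R^i. \tag{9}$$

In the step from $n$ to $n+1$ we say that $z$ is

- *waiting* if $n_z\le\delta_z-2$,
- *moving* if $n_z=\delta_z-1$,
- *resting* if $\delta_z\le n_z\le3R^i-2$,
- *triggered* if $n_z=3R^i-1$.

The moving variable is the one that changes sign. The function $p_z$ changes sign exactly when $z$ is triggered, and $q_z$ does not change when $n_z\ge2R^i$.

**Step 2: the model function.** For $\epsilon=\pm1$ put

$$g_{z,\epsilon}=\frac1M+2(1-\epsilon p_z)+2(1-\epsilon q_z)-(1-\epsilon z).$$

By (9), $g_{z,\epsilon}(v^n)=1/M$ if $p_z=q_z=\epsilon$ at $v^n$, and $g_{z,\epsilon}(v^n)\ge2$ otherwise. With $i$ the level of $z$, define

$$F=\sum_z\Big[\frac{\rho_i}2(z-\beta p_z)^2+\sum_{\epsilon=\pm1}\big(V_i(1-\epsilon z)+U_z(g_{z,\epsilon})\big)\Big].$$

Here $V_i$ is a wall with force $\varphi_i$ and stiffness $H_i$, such that $\varphi_i(\ell)=E_i$. The wall $U_z$ has stiffness $G_z$ at the slack $1/M$, where $G_z\in[E_i,N^CE_i]$ is chosen below. These walls exist by Lemma 3.4.

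For a variable that is not moving, let $\Psi(s)=s+J(s)/H_i(s)$, where

$$J(s)=\begin{cases}\tau(\varphi_i(s)+E_i')&\text{if $z$ is waiting,}\\ \tau(\varphi_i(s)-E_i)&\text{if $z$ is resting,}\\ \tau(\varphi_i(s)-E_i)+2\beta\rho_i+4G_z&\text{if $z$ is triggered.}\end{cases}$$

We shall see that $\Psi$ governs the distance from $z$ to the nearest side of the cube. The resting map fixes $\ell$. Let $s_0$ be the image of $\ell$ under the triggered map, and let $s_1,\dots,s_{\delta_z-1}$ be the successive images of $s_0$ under the waiting map.

*Claim. One can choose $G_z\in[E_i,N^CE_i]$ so that $s_{\delta_z-1}=\sigma$. Moreover, in the coordinate $\ln s$, the waiting map has Lipschitz constants $\Lambda_j\ge1$ on $[s_j/2,2s_j]$ with $\prod_{j\le\delta_z-2}\Lambda_j\le N^C$.*

Write the waiting map as $s(1+u(s))$. By (5), for $s\ge\ell/2$,

$$C^{-1}\frac{\tau E_i}{\varphi_i(s)}\le u(s)\le C\frac{\tau E_i}{\varphi_i(s)},\qquad |su'(s)|\le Cu(s). \tag{10}$$

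If $G_z=E_i$, then $s_0\le C\ell$, and $u=O(\tau)$ on $[\ell,2C\ell]$. Since $\tau\delta_z\le2/N$, we get $s_{\delta_z-1}\le2C\ell<\sigma$. If $G_z$ is large, already $s_0>\sigma$. By continuity, some $G_z\ge E_i$ gives $s_{\delta_z-1}=\sigma$.

Put $u_j=u(s_j)$. If $u_0\ge1$, then (10) gives $u_j\ge1/C$ for all $j$. As $\delta_z>R$, this yields $\sigma\ge\ell(1+1/C)^R$, which contradicts $\ln(1/\ell)=o(R)$. So $u_0<1$. By (10) and (5), $(s_0/\ell)^\nu\le C/\tau$, and therefore $G_z\le s_0H_i(\ell)\le N^CE_i$.

By (10) we may take $\Lambda_j=1+C\min\{u_j,1\}$. Also $u_{j+1}\ge u_j(1+u_j)^\nu/C$. Hence there is a constant $\bar u\ge2$ such that $u_j\ge\bar u$ implies $u_{j+1}\ge u_j^{1+\nu/2}$. Since $u_j\le1/\ell$ for $j\le\delta_z-2$, only $O(\ln R)$ of these indices have $u_j\ge\bar u$, and they contribute at most $R^C$ to the product. The other indices form an initial segment, on which $s_{j+1}\le N^C\ell$ by (10). They contribute at most

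$$\prod(1+u_j)^C=\prod(s_{j+1}/s_j)^C\le N^{C'}.$$

This proves the claim.

Define the *ideal slack* $s_z^n$ to be $s_{n_z}$ if $n_z<\delta_z$, and $\ell$ otherwise. It lies in $[\ell,\sigma]$. The *error of $z$* at a point $x$ and time $n$ is $|\ln(s/s_z^n)|$, where $s=1-v_z^nx_z$ is the actual slack.

**Step 3: one Newton step.** Let $\Omega$ be the compact convex set on which all $1-\epsilon z$ and all $g_{z,\epsilon}$ are at least $\ell/4$. Let $\tilde F$ be any $C^2$ function with positive definite Hessian on an open convex set containing $\Omega$, such that

$$\text{the first and second partial derivatives of }\tilde F-F\text{ are bounded by }1\text{ on }\Omega. \tag{11}$$

Let $n<N-1$, and suppose that all errors at $x$ and time $n$ are at most $\ln2$. We show that a Newton step for $\tilde F$ with exact line search produces slacks, measured from $v^{n+1}$, given by

$$s^+=\ell\,\big(1+O^*(1/M)\big)\ \text{ if $z$ is moving},\qquad s^+=\Psi(s)\big(1+O^*(1/M)\big)\ \text{ otherwise}. \tag{12}$$

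Each coordinate of $x$ is within $2\sigma$ of $v^n$, and $\sigma\le M^{-2}$. For the terms of level $i$, (5) gives the following estimates.

- At slacks at least $\sigma/2$, the force and stiffness of $V_i$ are $O(E_i\sigma)$.
- At slacks at least $1/(2M)$, the force of $U_z$ is $O^*(E_i/M)$. At slacks at least $1$, so is its stiffness.
- If $g_{z,\epsilon}(v^n)=1/M$, the stiffness of this term at $x$ is $G_z+O^*(E_i/M)$.

In particular, all terms of level $i$ other than the $V_i$ have first and second derivatives $O^*(E_i)$.

Let $D=\tau\Delta$, where $\Delta$ is the Newton direction, so that $\nabla^2\tilde F(x)D=-\tau\nabla\tilde F(x)$. Let $\hat z$ be the moving variable, and set

$$B=\max\Big\{1,\ |D_{\hat z}|,\ \max_{z\ne\hat z}|D_z|/\sigma\Big\}.$$

Consider the equation of this system indexed by a variable $z$ of level $i$. Apart from its own terms, $z$ occurs only in quadratic terms and walls $U$ of lower levels. These terms and $\tilde F-F$ contribute $O^*(BE_i/M)$. In the quadratic term of $z$ and in $U_z$, the displacements of the variables other than $\hat z$ contribute $O^*(BE_i\sigma)$.

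For $z=\hat z$, all four walls are negligible by the estimates above, and $p_z(v^n)=-v_z^n$. Since $\tau(\beta+1)=2$, the equation is $\rho_iD_z=-2\rho_iv_z^n+O^*(BE_i/M)$. That is,

$$D_{\hat z}=-2v_{\hat z}^n+O^*(B/M). \tag{13}$$

Now let $z\ne\hat z$ and $\epsilon=v_z^n$. The derivative in $z$ of its quadratic term and of its nearest wall $V_i$ is, up to $O^*(E_i\sigma)$, equal to $\epsilon(\varphi_i(s)+E_i')$ if $z$ is waiting and to $\epsilon(\varphi_i(s)-E_i)$ otherwise.

If $z$ is not triggered, $\hat z$ does not occur in $p_z$. If $z$ is triggered, (13) shows that $D$ changes $p_z$ by $-2\epsilon+O^*(B/M)$. The quadratic term and $U_z$ then contribute $2\beta\rho_i\epsilon$ and $4G_z\epsilon$ to the left side. Finally, $\hat z$ does not occur in $q_z$ when one of the $g_{z,\pm1}(v^n)$ equals $1/M$. In all cases we obtain

$$-v_z^nD_z=\frac{J(s)+O^*(BE_i/M)}{H_i(s)}. \tag{14}$$

If $z$ is waiting, then

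$$\tau E_i/H_i(s)\le J(s)/H_i(s)\le C(s_z^{n+1}-s_z^n)\le C\sigma .$$

If it is resting or triggered, then $E_i/H_i(s)\le C\ell$, $J(s)/H_i(s)=O^*(\ell)$ and $\Psi(s)\ge\ell/3$. Thus (13) and (14) give $B\le C+O^*(B/M)$, and so $B\le C$ when $A$ is large. The same bounds show that the remainder in (14) is $O^*(\Psi(s)/M)$.

We turn to the line search. Let $i$ be the level of $\hat z$, and let $\hat s(t)$ be its slack at $x+tD$, measured from $v^{n+1}$. Let $I$ be the interval on which $\ell/2\le\hat s(t)\le2\ell$. By (13), $t=1+O^*(1/M)$ on $I$. For such $t$, the slacks of the other variables are as in (12), every coordinate is within $C\sigma$ of $v^{n+1}$, and every $g_{z,\epsilon}$ is at least $1/(2M)$. In particular $x+tD\in\Omega$.

At these points,

$$\partial_{\hat z}\tilde F=v_{\hat z}^{n+1}\big(\varphi_i(\hat s(t))-E_i\big)+O^*(E_i/M).$$

The other variables contribute $O^*(E_k\sigma)=O^*(1/M)$ to the derivative along $D$. Consequently

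$$\frac d{dt}\tilde F(x+tD)=2\big(\varphi_i(\hat s(t))-E_i\big)+O^*(E_i/M)\qquad(t\in I).$$

By (5) this derivative changes sign in $I$. By convexity its zero is the exact minimizer along the line, and there $\hat s=\ell(1+O^*(1/M))$. This proves (12).

**Step 4: the whole orbit.** Suppose that all errors at $x^0$ and time $0$ are at most $1/M$. We prove by induction that all errors at $x^n$ and time $n$ are at most $\ln2$ for $n<N$.

As long as this holds, (12) applies. The error of a moving variable is reset to $O^*(1/M)$. Any other step multiplies the error by at most a Lipschitz constant of $\Psi$ in the coordinate $\ln s$, and adds $O^*(1/M)$. By (5), this constant is $1+C\tau$ for a resting step and $C$ for a triggered step. For the waiting steps it is $\Lambda_j$.

A variable is triggered at most once between two resets, and there are fewer than $N$ steps in all. By the claim, every error is therefore at most $N^C/M$. Fixing $A$ large enough closes the induction.

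Next we compare values along the orbit. The oscillation of $V_i$ on $[\ell/4,2]$ is $O(E_i\ell^\nu)$, by (5). The walls $U_z$, the quadratic terms of level less than $k$, and $\tilde F-F$ vary by $O^*(E_k/M)$. By time $n$, exactly $\lfloor nR/N\rfloor$ variables of level $k$ have moved, and each has lowered its quadratic term by $2\beta\rho_k+O^*(E_k\sigma)$. Hence

$$\tilde F(x^0)-\tilde F(x^n)=2\beta\rho_k\big(\lfloor nR/N\rfloor+O^*(1/M)\big)\qquad(n<N).$$

For $n\le N/3$ this is less than half of its value at $n=N-1$. We conclude that

$$\tilde F(x^0)-\tilde F(x^n)<\tfrac12\big(\tilde F(x^0)-\inf\tilde F\big)\qquad(n\le N/3). \tag{15}$$

**Step 5: the linear program.** We construct an instance with $r_0=2$ such that $\tilde F=f_1/\mu$ satisfies (11) and $x(2)$ is an admissible starting point for Step 4. Let $\bar x$ be the point whose slacks are exactly $s_z^0$, and let $\xi_+\in[2^{-R},2^R]$ satisfy $w(\xi_+)=w_+$.

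Each wall of $F$ already comes from a linear constraint. For a quadratic term $\rho_iY^2/2$, with $Y=z-\beta p_z$, we use the two constraints

$$-\xi_+(1\pm\zeta Y)\le0,\qquad\text{where}\quad 2\zeta^2\xi_+^2\theta''(-\xi_+)=\mu\rho_i .$$

Since $w_+\ge\mu\ell^{-5}$, we have $\zeta\le\ell^2$. The contribution of this pair to $f_1/\mu$ is an even function of $Y$. By (H$_2$), its second derivative is $\rho_i(1+O(\zeta|Y|))$. On the cube, its first and second derivatives therefore differ from those of the quadratic term by $O^*(E_k\ell^2)$.

Let $\bar g$ be the gradient at $\bar x$, for $r=2$, of the sum of all the penalty terms introduced so far. Halving the argument changes $\theta'$ and $\theta''$ by bounded factors, and the pairs remain even in $Y$. Thus $\|\bar g\|=O^*(\mu E_k)\le\mu/\ell$. We add one last constraint $\langle a_0,x-\bar x\rangle-\xi_+\le0$ and choose the cost by

$$a_0=-\frac{\bar g}{\theta'(-\xi_+/2)-\theta'(-\xi_+)},\qquad c=-\theta'(-\xi_+)\,a_0 .$$

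Then $\nabla f_2(\bar x)=0$, that is, $x(2)=\bar x$.

By (5), $\|a_0\|/\xi_+\le C\|\bar g\|/w_+\le C\ell^4$. For $r=1$, the sum of the cost and the last penalty term has zero gradient at $\bar x$. On the cube its Hessian has norm at most $C\|\bar g\|^2/w_+\le C\mu\ell^3$. So (11) holds, with $o(1)$ in place of $1$. The feasible set lies in the cube, and all points of $\Omega$ are strictly feasible.

It remains to make the data rational. By (5) and $\ln(1/\ell)=o(R)$, the data are at most $2^{CR}$ in absolute value. The following all lie between $2^{-CR}$ and $2^{CR}$: the number $\mu$, the factors $\alpha$ of the walls, the slacks $b_i-\langle a_i,x\rangle$ on $\Omega$, and the corresponding values of $\theta',\theta'',\theta'''$. The walls $V_i$ alone give $\nabla^2f_2\succeq2^{-CR}I$ on $\Omega$, and $\Omega$ contains the ball of radius $2^{-CR}$ about $\bar x$.

Round all data to multiples of $2^{-R^2}$. This changes the first two derivatives of $f_1/\mu$ and $f_2$ on $\Omega$ by at most $2^{CR-R^2}$, and it moves $x(2)$ by an amount of the same form. Hence (11) still holds, and the initial errors are less than $1/M$. The program remains strictly feasible. It remains bounded because the slightly perturbed normals of the cube still positively span $\mathbb R^d$.

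The instance has $6d+1$ constraints and size $O(d^2R^2)=O(R^{14/3})$, which is at most $R^5$. By (15), $T(R^5)\ge N/3$. This proves Proposition 4.3 and completes the proof of Theorem 4.2. □

**Remark 4.4.** The lower bound survives the addition of a proximal term $\|x-x(r_0)\|^2/(2h)$, of the kind used in [4], for any fixed $h>0$. Write the program in the variables $x'=2^{-R^2}x$, which keeps its size below $R^5$. Newton's method is affine invariant, and in the old variables the proximal term has Hessian $4^{-R^2}I/h$. For large $R$ it is absorbed in (11).

## 5 Examples

Table 1 applies the results to some classical penalties. An entry of the form $2^{(\cdot)}$ is a lower bound, valid for all large $L$. The entry for $T$ in the third row uses Proposition 4.3, which does not require (H$_3$).

| $\theta(u)$ | $\kappa$ | $w(\xi)$ | $K(L)$ | $T(L)$ |
|---|---|---|---|---|
| $-\ln(-u)$ | $0$ | $1$ | polynomial | polynomial |
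| $(-u)^{-p}$, $p>0$ | $0$ | $p\,\xi^{-p}$ | $2^{\eta\sqrt L}$ | $2^{L^{1/15}}$ |
| $-\sqrt{-u}$ | $0$ | $\sqrt\xi/2$ | $2^{\eta\sqrt L}$ | $2^{L^{1/15}}$ |
| $-\ln(1-u)$ | $1$ | $\xi/(1+\xi)$ | $2^{\eta\sqrt L}$ | not covered |
| $e^u$ | $+\infty$ | $\xi e^{-\xi}$ | $2^{\eta\sqrt L}$ | not covered |

Table 1: Worst-case complexity of some classical penalties.

The second row shows that, for every fixed $p>0$, the lack of a polynomial bound in [8] reflects the inverse barrier itself and not only its analysis.

The threshold also separates barriers that are very close to the logarithm. Define $\theta$ by $\theta'(-\xi)=w(\xi)/\xi$, where

$$w(\xi)=\exp\big(\varepsilon\,[\ln(2+\ln^2\xi)]^{q}\big),\qquad q\ge1 .$$

For small $\varepsilon>0$, the first two derivatives of $\ln w$ with respect to $\ln\xi$ are uniformly small, so (H$_2$) holds, as does (H$_3$). Both $K$ and $T$ are polynomially bounded when $q=1$, and neither is when $q>1$.

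These are worst-case statements over programs of growing size, so they do not conflict with fast convergence on a fixed problem as $r\to0$. Theorem 4.2 concerns the primal Newton method with exact line search. We do not know whether the same threshold governs long-step methods based on backtracking, or on primal-dual Newton systems such as the one implemented in [4].
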